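# Rates of convergence of partitioned quasi-Newton methods using the symmetric rank one update

Claude

*Autonomous unpublished manuscript*

Partitioned quasi-Newton methods minimize a sum of element functions, each having at most $p$ internal variables, by keeping one small matrix per element. This paper gives conditions under which their order of convergence, with the Symmetric Rank One (SR1) update, depends only logarithmically, or not at all, on the number $n$ of variables. The element Hessians are Lipschitz continuous, and no linear independence of the steps is assumed.

Suppose first that each variable occurs in at most $d$ elements, and that the Hessian at the minimizer is positive definite and avoids a certain null set. This null set contains some sparse matrices, but is avoided for almost every choice of a known dense quadratic term. The classical partitioned SR1 iteration is then $m$-step quadratically convergent with $m=O(pd\log(dn))$, provided that it converges, skips no update, and has bounded element matrices and bounded assembled inverses. For $d=1$ and $n\ge p^3$, the resulting bound on the number of iterations for quadratics is sharp up to a constant factor. On strongly convex problems, a shifted variant of the method needs none of the provisos on the run and has $m$-step order $5/4$.

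Secondly, for every strongly convex problem, sparse or not, the shifted variant with small random perturbations of the steps almost surely has Q-order equal to the positive root of $\tau^{p+1}=\tau^p+1$, and all its element matrices converge to the true element Hessians.

*Key words:* Quasi-Newton updates, partial separability, order of convergence.

## 1. Introduction

Many large minimization problems have an objective function of the form

$$f(x)=\tfrac12x^TAx+b^Tx+\sum_{i=1}^N f_i(U_ix),\qquad x\in\mathbb R^n, \tag{1}$$

where the symmetric matrix $A$ is known (and may be zero), and where each $U_i$ has at most $p$ rows, $p$ being much smaller than $n$. Griewank and Toint [6] proposed approximating the Hessian of each element function $f_i$ by its own matrix $B^i_k$, and computing steps from the assembled matrix

$$B_k=A+\sum_{i=1}^NU_i^TB_k^iU_i. \tag{2}$$

Since the elements need not be convex, a natural way of revising their matrices, used for instance in LANCELOT [3], is the SR1 formula

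$$\mathrm{SR1}(B,s,y)\overset{\rm def}{=}B+\frac{rr^T}{r^Ts},\qquad r=y-Bs, \tag{3}$$

with the convention that $\mathrm{SR1}(B,s,y)=B$ when $r=0$.

Conn, Gould and Toint [2] proved that SR1 matrices converge to the true Hessian at the speed of the iterates, after a fixed delay, if the steps are uniformly linearly independent and the denominators in (3) are not too small. They allowed arbitrary steps partly in order to cover partitioned updating. Their theorem suggests that each element matrix should be learned in about $p$ iterations, all of them at the same time, so that the order of convergence should not deteriorate as $n$ grows. However, they also observed that their independence assumption can be unsuitable for partially separable problems. Without it, the elements might be learned one after another.

The purpose of this paper is to determine how far that expectation is justified. We obtain three results.

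(i) With exact quasi-Newton steps, and for almost every positive definite Hessian at the solution, the elements cannot be learned one after another. Unless a very successful step occurs, the number of directions in which the element matrices are wrong is halved every $O(pd)$ iterations. This leads to $O(pd\log(dn))$-step quadratic convergence, when the matrices and their assembled inverses are bounded and no update is skipped.

(ii) The logarithm is necessary. For disjoint elements and almost every positive definite Hessian, some runs on a quadratic take more than $p\ln(1+N/p)$ iterations.

(iii) For all strongly convex problems, including the sparse ones to which (i) may not apply, a shifted SR1 method with randomly perturbed steps almost surely has an order that depends on $p$ alone. Its element matrices converge as in [2], with delay $p$ and up to a factor polynomial in the iteration number.

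All the methods use one evaluation of the element gradients per iteration. Section 2 describes them and reviews earlier work. Section 3 collects two properties of the shifted update, and Sections 4, 5 and 6 prove (i), (ii) and (iii).

## 2. Partitioned updating and its known rates of convergence

We write $g_k=\nabla f(x_k)$. Norms are Euclidean or spectral, and $\preceq$ is the usual ordering of symmetric matrices. Our assumptions on the problem are as follows.

(AS.1) Each $f_i$ is twice differentiable, and $\nabla^2f_i$ is Lipschitz continuous with constant $\gamma$. Each $U_i$ has $p_i$ orthonormal rows, where $1\le p_i\le p$. For each $j$, at most $d$ of the $U_i$ have a nonzero $j$-th column.

(AS.2) $\nabla f(x_*)=0$, and $H\overset{\rm def}{=}\nabla^2f(x_*)$ is positive definite.

For the global results we strengthen (AS.2) to the following.

(AS.3) $\nabla^2f(x)\succeq\mu I$ for all $x$, where $\mu>0$, and $x_*$ is the minimizer of $f$.

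We note that (AS.1) gives $\sum_ip_i\le dn$ and $\sum_iU_i^TU_i\preceq dI$. In particular, $\nabla^2f$ is Lipschitz continuous with constant $\gamma d$.

**Algorithm 1.** Let $x_0$ and symmetric matrices $B_0^1,\dots,B_0^N$ be given, and set $k=0$.

*Step 1.* Choose a step $s_k$ and set $x_{k+1}=x_k+s_k$.

*Step 2.* For each $i$, compute

$$s_k^i=U_is_k,\qquad y_k^i=\nabla f_i(U_ix_{k+1})-\nabla f_i(U_ix_k),\qquad r_k^i=y_k^i-B_k^is_k^i.$$

*Step 3.* Obtain each $B^i_{k+1}$ from one of the two rules below, the same rule being used throughout. Increase $k$ by one and return to Step 1.

*Standard rule.* Given $c_1\in(0,1)$, set $B^i_{k+1}=\mathrm{SR1}(B_k^i,s_k^i,y_k^i)$ if

$$|(r_k^i)^Ts_k^i|\ge c_1\|r_k^i\|\,\|s_k^i\|. \tag{4}$$

Otherwise the update is *skipped*, and $B^i_{k+1}=B_k^i$.

*Shifted rule.* Starting from matrices $B_0^i\succeq\nabla^2f_i(U_ix_0)$, set

$$B^i_{k+1}=\mathrm{SR1}(B_k^i+\zeta_k^iI,\,s_k^i,\,y_k^i)+\zeta_k^iI,\qquad \zeta_k^i=\tfrac12\gamma\|s_k^i\|. \tag{5}$$

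The standard rule is that of [2], applied to each element. The shifted rule requires a value for $\gamma$, but never breaks down. The idea of enlarging the matrix so that it stays above the Hessian is due to Rodomanov and Nesterov [15]. It was applied to the secant SR1 method by Ye, Lin, Zhang and Chang [17] and, with additive shifts and regularized steps, by Wang, Fadili and Ochs [16].

For a single $n\times n$ matrix, Khalfan, Byrd and Schnabel [9] dispensed with linear independence. Assuming (4) at every iteration, and bounded positive definite matrices, they obtained $(n+1)$-step superlinear and $2n$-step quadratic convergence. A trust region counterpart of the first result is given in [1]. The explicit rates in [16, 17] are superlinear, but do not give an order above one. For partitioned methods, Griewank and Toint [7] proved Q-superlinear convergence of rank two updates with convex elements, again without an order.

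The root of $\tau^{n+1}=\tau^n+1$ is the classical order of the sequential secant method when its steps are in general position [12]. Griewank, Schlenkrich and Walther [8] attain it without that assumption by using adjoint derivatives. Derivative information beyond the gradients at the iterates is also used by the random SR1 method of [10] and by finite difference schemes for sparse Hessians [14]. With such information an order independent of $n$ is easy to obtain, since $p$ gradient differences approximate all the element Hessians. We know of no earlier result giving a partitioned secant method an order better than those available for a full matrix.

## 3. Two properties of the shifted update

We shall use the notation

$$\ell_k=\sum_{j<k}\|s_j\|,\qquad G_k^i=\nabla^2f_i(U_ix_k),\qquad P_k^i=B_k^i-G_k^i.$$

The mean $J_k^i$ of $\nabla^2f_i$ over the segment from $U_ix_k$ to $U_ix_{k+1}$ satisfies

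$$y_k^i=J_k^is_k^i,\qquad \|J_k^i-G_k^i\|\le\zeta_k^i,\qquad \|J_k^i-G_{k+1}^i\|\le\zeta_k^i. \tag{6}$$

**Lemma 1.** *Assume that* (AS.1) *holds and that the shifted rule is used, with any steps. Then the updates are well defined, and*

$$0\preceq P^i_{k+1}\preceq P^i_k+2\gamma\|s_k\|I, \tag{7}$$

$$(s_j^i)^TP_k^is_j^i\le2\gamma(\ell_k-\ell_j)\|s_j\|^2\qquad(j<k). \tag{8}$$

**Proof.** We omit the superscript $i$ on the matrices and on $\zeta_k$, write $s=s_k^i$, and suppose inductively that $P_k\succeq0$. Let $D=B_k+\zeta_kI-J_k$. By (6),

$$P_k\preceq D\preceq P_k+2\zeta_kI. \tag{9}$$

The residual in (5) is $-Ds$, which vanishes whenever $s^TDs$ does. The update is therefore well defined, and $B_{k+1}=J_k+D'+\zeta_kI$, where $D'=D-Dss^TD/(s^TDs)$, or $D'=D$ if $Ds=0$. The Cauchy–Schwarz inequality gives $0\preceq D'\preceq D$, and clearly $D's=0$. Using (6) again,

$$D'\preceq P_{k+1}\preceq D'+2\zeta_kI. \tag{10}$$

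This proves (7), and shows that $s^TP_{k+1}s\le\gamma\|s\|^3$. The last inequality and (7) yield (8). □

Under (AS.3) we use steps of the form

$$s_k=-\hat B_k^{-1}g_k+\eta_k\frac{\|g_k\|}{\|\hat B_k\|}\,\xi_k,\qquad \hat B_k=B_k+\frac{\gamma d}{2\mu}\|g_k\|I, \tag{11}$$

where $0\le\eta_k\le\frac12$ and $\|\xi_k\|\le1$. These are inexact solutions of $\hat B_ks=-g_k$ with forcing term $\eta_k$, in the sense of [4].

**Lemma 2.** *Assume that* (AS.1) *and* (AS.3) *hold, and that the shifted rule is used with the steps* (11). *Then there is a constant $M$, independent of the $\eta_k$ and $\xi_k$, that bounds all $\|B_k^i\|$, all $\|\hat B_k\|$, and $\|\nabla^2f\|$ on the level set $\{f\le f(x_0)\}$. Moreover, $\phi_k=f(x_k)-f(x_*)$ satisfies*

$$\phi_{k+1}\le\Big(1-\frac{3\mu}{4M}\Big)\phi_k. \tag{12}$$

**Proof.** Lemma 1 gives $B_k\succeq\nabla^2f(x_k)\succeq\mu I$, and so $\|s_k\|\le3\|g_k\|/(2\mu)$. Put $\nu_k=(g_k^T\hat B_k^{-1}g_k)^{1/2}$. The second term of $s_k$ has length at most $\nu_k/2$ in the norm defined by $\hat B_k$. Hence $\sqrt\mu\,\|s_k\|\le3\nu_k/2$, and

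$$\phi_{k+1}-\phi_k\le g_k^Ts_k+\tfrac12s_k^TB_ks_k+\tfrac16\gamma d\|s_k\|^3\le g_k^Ts_k+\tfrac12s_k^T\hat B_ks_k\le-\tfrac38\nu_k^2. \tag{13}$$

The iterates thus remain in the compact level set. By (7), there is a constant $M_0$ such that $\|B_k^i\|$ and $\|\hat B_k\|$ are at most $M_0(1+\ell_k)$. Since $\|g_k\|^2\ge2\mu\phi_k$, we have $\nu_k^2\ge2\mu\phi_k/\|\hat B_k\|$. Inserting our two lower bounds on $\nu_k$ into (13), we find

$$\sqrt{\phi_k}-\sqrt{\phi_{k+1}}\ge\frac{\mu}{8\sqrt{M_0}}\,\frac{\|s_k\|}{\sqrt{1+\ell_k}}\ge\frac{\mu}{4\sqrt{M_0}}\Big(\sqrt{1+\ell_{k+1}}-\sqrt{1+\ell_k}\Big).$$

Summation bounds $\ell_k$, which proves the existence of $M$. Then (12) follows from (13). □

## 4. Symmetric Rank One updates with exact steps

Our argument shows that a long sequence of mediocre iterations produces, in the limit, a purely algebraic configuration, and that most Hessians do not admit such a configuration. Let $L_i$ be the range of $U_i^T$.

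A *chain of length $q$* for $H$ consists of nonzero vectors $z_1,\dots,z_q\in\mathbb R^n$ and, for $1\le i\le N$ and $0\le j\le q$, subspaces $V_j^i\subseteq\mathbb R^{p_i}$ and numbers $t_j^i\in[0,\dim V_j^i]$, nonincreasing in $j$, such that

$$Hz_j\in\sum_{i\in I_j}L_i,\qquad\text{where } I_j=\{i:\ t^i_{j-1}-t^i_j\ge\tfrac12\}, \tag{14}$$

$$U_iz_l\perp V_j^i\qquad(l\le j), \tag{15}$$

$$z_l^THz_j=0\qquad(l\ne j). \tag{16}$$

One may think of the $z_j$ as steps, of $V^i_j$ as the directions in which the $i$-th matrix is still wrong, and of $I_j$ as the elements that are being corrected.

**Lemma 3.** *Assume that* (AS.1) *holds. No positive definite $H$ has a chain of length $n+1$. Furthermore, there is a Lebesgue null set $\mathcal N$ of symmetric matrices, depending only on $U_1,\dots,U_N$, such that no positive definite $H\notin\mathcal N$ has a chain of length*

$$q_*\overset{\rm def}{=}p(2d+1)\big(\lfloor\log_2(dn)\rfloor+2\big)+1. \tag{17}$$

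**Proof.** By (16) the $z_j$ are linearly independent, which proves the first statement.

To define $\mathcal N$, take positive integers $a$ and $h$ with $a+h\le n$, and subspaces $X_1,\dots,X_a,Y_1,\dots,Y_h$, each of which is a sum of some of the $L_i$. There are finitely many such choices. Consider the triples $(v,w,K)$ in which the $a+h$ vectors $v_l\in X_l$ and $w_j\in Y_j$ are linearly independent, $K$ is symmetric, and

$$w_j^TKv_l=0\qquad\text{for all } j,\ l. \tag{18}$$

In a basis containing these vectors, the equations (18) prescribe $ah$ distinct off-diagonal entries of the bilinear form $K$, so they are independent. The triples, if there are any, therefore form a smooth manifold of dimension

$$\sum_l\dim X_l+\sum_j\dim Y_j+\tfrac12n(n+1)-ah.$$

When this is less than $\frac12n(n+1)$, the matrices $K$ that occur form a null set. Let $\mathcal N$ consist of the positive definite matrices whose inverse lies in one of these null sets. It is null because inversion is a diffeomorphism. For a positive definite $H\notin\mathcal N$, any linearly independent solution of (18) with $K=H^{-1}$ satisfies

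$$ah\le\sum_l\dim X_l+\sum_j\dim Y_j. \tag{19}$$

Suppose now that such an $H$ has a chain of length $q_*$. Put $T_j=\sum_it_j^i$ and $a=p(2d+1)$. We claim that

$$T_j\le\tfrac12T_{j-a}\qquad(a\le j\le q_*). \tag{20}$$

Let $W=\sum_iU_i^TV_j^i$ and $h=\dim W$. If $h=0$, then $T_j=0$, so we assume that $h>0$. Choose $h$ coordinates such that restriction to them is injective on $W$. Then $\dim V_j^i$ is at most the number of these coordinates that occur in element $i$. Each coordinate occurs in at most $d$ elements, and hence

$$T_j\le dh. \tag{21}$$

The space $W$ has a basis $w_1,\dots,w_h$, each member of which lies in some $L_i$. For $j-a<l\le j$, put $v_l=Hz_l$. By (15), $W$ is orthogonal to these $z_l$, so (18) holds with $K=H^{-1}$. If $z$ is a combination of these $z_l$ and $Hz\in W$, then $z^THz=0$ and $z=0$. The $v_l$ and the basis of $W$ are therefore jointly independent. Now (14) and (19) give

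$$ah\le p\sum_{l=j-a+1}^{j}|I_l|+ph\le2p(T_{j-a}-T_j)+ph.$$

By the choice of $a$, this says that $dh\le T_{j-a}-T_j$. Together with (21), it proves (20).

Since $T_0\le dn$, repeated use of (20) gives $T_{q_*-1}<\frac12$. Then $I_{q_*}$ is empty, and (14) forces $z_{q_*}=0$, a contradiction. □

For any fixed element functions, and for almost every $(A,b)$, no stationary point of (1) has its Hessian in $\mathcal N$. Indeed, the pairs $(A,x)$ with $\nabla^2f(x)\in\mathcal N$ form a null set by Fubini's theorem. So does their image under the continuously differentiable map $(A,x)\mapsto(A,\,-Ax-\sum_iU_i^T\nabla f_i(U_ix))$.

For the rest of this section we set

$$m=\begin{cases}2q_*=O(pd\log(dn))&\text{if }H\notin\mathcal N,\\ 2n+2&\text{if }H\in\mathcal N.\end{cases} \tag{22}$$

We can now prove our main estimate.

**Theorem 4.** *Assume that* (AS.1) *and* (AS.2) *hold, and let $M>0$. Let $\theta=1$ for the standard rule and $\theta=\frac14$ for the shifted rule. Then there is a constant $c_2$, depending on the problem, $M$ and $c_1$ but not on the run, with the following property. Suppose that $x_k,\dots,x_{k+m}$ lie within a distance $\varepsilon\in(0,1]$ of $x_*$, that the element matrices at these iterates have norm at most $M$, and that*

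$$\|B_js_j+g_j\|\le M\|s_j\|^2\qquad(k\le j<k+m). \tag{23}$$

*For the standard rule, suppose also that no update is skipped in these iterations. Then*

$$\min_{k<j\le k+m}\|g_j\|\le c_2\,\varepsilon^{1+\theta}. \tag{24}$$

**Proof.** We may take $k=0$. If the statement is false, there is a sequence of runs satisfying the hypotheses along which $\min_{0<j\le m}\|g_j\|/\varepsilon^{1+\theta}\to\infty$. Limits and the symbols $O$ and $o$ refer to this sequence, and we pass to subsequences freely. We shall construct a chain of length $m/2$, contradicting Lemma 3.

Since $\|g_j\|=O(\varepsilon)$, we have $\varepsilon\to0$. Also $\|s_j\|\le2\varepsilon$, and (23) gives $\|g_j\|=O(\|s_j\|)$. Therefore

$$\varepsilon^{1+\theta}=o(\|s_j\|)\qquad(1\le j<m). \tag{25}$$

We may assume that $s_j/\|s_j\|$ tends to a limit $\bar z_j$ for $1\le j<m$, and that an orthonormal basis of eigenvectors of each $P_j^i$ converges. We may also assume that each eigenvalue $\lambda$ is either $O(\varepsilon)$ or *large*, meaning that $|\lambda|/\varepsilon\to\infty$. Let $\bar V_j^i$ be spanned by the limits of the eigenvectors with large eigenvalues, and define

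$$\bar t^{\,i}_j=\dim\bar V_j^i\quad\text{(standard rule)},\qquad \bar t^{\,i}_j=\lim\frac{\log\det(I+P_j^i/\varepsilon)}{\log(1/\varepsilon)}\quad\text{(shifted rule)}.$$

In the second case $P^i_j$ is bounded and positive semidefinite. The limit thus exists along a subsequence, and lies in $[0,\dim\bar V_j^i]$. We claim the following for every element $i$.

(a) $\bar t^{\,i}_{j+1}\le\bar t^{\,i}_j$. If $\bar t^{\,i}_j-\bar t^{\,i}_{j+1}<\frac12$, then $\|r_j^i\|=O(\varepsilon^{1+\theta})$.

(b) For $1\le l<j$, we have $\|P_j^is_l^i\|=O(\varepsilon^\theta)\|s_l\|$ and $U_i\bar z_l\perp\bar V_j^i$.

An iteration with $s_j^i=0$ has $r_j^i=0$ and $P^i_{j+1}=P^i_j$, and needs no discussion. Otherwise we write $u=s_j^i/\|s_j^i\|$ and $\rho=r_j^i/\|s_j^i\|$. By (6),

$$\rho=-P_j^iu+O(\varepsilon). \tag{26}$$

*Standard rule.* We begin as in [2, Lemma 1]. We have

$$P_{j+1}^i=P_j^i+\frac{\rho\rho^T}{\rho^Tu}+O(\varepsilon),$$

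the middle term being absent if $\rho=0$. Let $v$ be a unit vector with $P_j^iv=O(\varepsilon)$. Then $\rho^Tv=O(\varepsilon)$ by (26), and so $P^i_{j+1}v=O(\varepsilon)$ by (4). The secant equation and (6) also give $P^i_{j+1}u=O(\varepsilon)$. By induction, $\|P_j^is_l^i\|=O(\varepsilon)\|s_l\|$ for $l<j$. Taking the inner product with an eigenvector that has a large eigenvalue completes the proof of (b).

Let $Z$ be spanned by the eigenvectors of $P_j^i$ whose eigenvalues are $O(\varepsilon)$. We have just seen that $P^i_{j+1}$ is $O(\varepsilon)$ on $Z$. The minimax characterization of singular values gives $\bar t^{\,i}_{j+1}\le\bar t^{\,i}_j$. Suppose that $\|\rho\|/\varepsilon\to\infty$ along a subsequence, and let $v$ be the orthogonal projection of $u$ on $Z$. Then

$$\|u-v\|\ge\frac{|\rho^T(u-v)|}{\|\rho\|}\ge c_1-o(1).$$

Hence $P^i_{j+1}$ is $O(\varepsilon)$ on the larger space spanned by $Z$ and $u$, and $\bar t^{\,i}_{j+1}\le\bar t^{\,i}_j-1$. In the remaining case $\rho=O(\varepsilon)$, so that $r_j^i=O(\varepsilon^2)$. This proves (a).

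*Shifted rule.* By (8), $(s_l^i)^TP_j^is_l^i=O(\varepsilon)\|s_l\|^2$. Since $P_j^i$ is bounded and positive semidefinite, $\|P_j^is_l^i\|=O(\varepsilon^{1/2})\|s_l\|$. Moreover, $\lambda(v^Ts_l^i)^2=O(\varepsilon)\|s_l\|^2$ for each unit eigenvector $v$ with eigenvalue $\lambda$. This proves (b).

The first part of (a) follows from (7). For the second, let $D$ and $D'$ be as in the proof of Lemma 1. If $Du\ne0$, the formula for the determinant of a rank one modification gives

$$\frac{\det(\varepsilon I+D')}{\det(\varepsilon I+D)}=\frac{\varepsilon\,u^TD(\varepsilon I+D)^{-1}u}{u^TDu}\le\frac{\varepsilon}{u^TDu}.$$

By (9) and (10), replacing $D$ and $D'$ by $P_j^i$ and $P^i_{j+1}$ changes these determinants only by bounded factors. So $\bar t^{\,i}_j-\bar t^{\,i}_{j+1}\ge\frac12$ if $u^TDu\ge\varepsilon^{1/2}$ along a subsequence. Otherwise $\|Du\|^2\le\|D\|\,u^TDu=O(\varepsilon^{1/2})$, and then $r_j^i=-Ds_j^i+\zeta_j^is_j^i=O(\varepsilon^{5/4})$. This proves (a).

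*Construction of the chain.* From (2) and (23),

$$g_{j+1}=g_j+B_js_j+\sum_iU_i^Tr_j^i=\sum_iU_i^Tr_j^i+O(\varepsilon^2), \tag{27}$$

while the Lipschitz continuity of the Hessian gives

$$Hs_j=g_{j+1}-g_j+O(\varepsilon^2). \tag{28}$$

Let $1\le j<m$. By (a), (27) and (28), the vector $Hs_j$ is within $O(\varepsilon^{1+\theta})$ of the sum of those $L_i$ for which $\bar t^{\,i}_{j-1}-\bar t^{\,i}_{j+1}\ge\frac12$. By (25), $H\bar z_j$ belongs to that sum.

Next, (b), (26) and (27) give $s_l^Tg_{j+1}=O(\varepsilon^{1+\theta})\|s_l\|$ for $1\le l<j$. With (25) and (28), this shows that $\bar z_l^TH\bar z_j=0$ for $l\le j-2$. Consequently

$$z_j=\bar z_{2j-1},\qquad V_j^i=\bar V^i_{2j},\qquad t_j^i=\bar t^{\,i}_{2j}$$

satisfy (14)–(16), and form a chain of length $m/2$. □

We first apply the theorem to the classical iteration.

**Corollary 5.** *Assume that* (AS.1) *and* (AS.2) *hold and that $B_ks_k=-g_k$ for all $k$.*

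(i) *Suppose that the standard rule is used, that $x_k\to x_*$, that the $B_k^i$ and $B_k^{-1}$ are bounded, and that only finitely many updates are skipped. Then there is a constant $c_3$ such that, for all large $k$,*

$$\|x_{k+m}-x_*\|\le c_3\|x_k-x_*\|^2.$$

(ii) *Suppose that every $f_i$ is quadratic, and that formula* (3) *is well defined and applied for every element at every iteration. Then $x_j=x_*$ for some $j\le m$, whatever the starting point and initial matrices.*

**Proof.** In case (i), $\|g_j\|$ is comparable with $\|x_j-x_*\|$ near $x_*$, and one iteration increases the error by at most a constant factor. We may therefore apply (24) with $\varepsilon=O(\|x_k-x_*\|)$, and the result follows.

In case (ii), the first $m$ iterations satisfy the bounds on the matrices for some $M$, and (4) for some $c_1$. For any $\lambda>0$, the points $x_*+\lambda(x_j-x_*)$ form a run with the same matrices. Hence (24) gives $\lambda\min_{j\le m}\|g_j\|=O(\lambda^2)$ as $\lambda\to0$, and the minimum is zero. □

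For the shifted rule, no assumption about the run is left.

**Corollary 6.** *Assume that* (AS.1) *and* (AS.3) *hold, and that the shifted rule is used with the steps* (11) *and $\eta_k=0$. Then $x_k\to x_*$ from every starting point, and there is a constant $c_4$ such that, for all large $k$,*

$$\|x_{k+m}-x_*\|\le c_4\|x_k-x_*\|^{5/4}.$$

**Proof.** Lemma 2 gives convergence and bounded matrices. We have $\|B_ks_k+g_k\|=O(\|g_k\|\|s_k\|)=O(\|s_k\|^2)$, which is (23). Since $f(x_k)$ does not increase, we may conclude as in Corollary 5(i). □

When $H\notin\mathcal N$, both methods thus have R-order at least $1+c/(pd\log(2dn))$, where $c>0$ is an absolute constant. We stress that $c_2$, $c_3$ and $c_4$ come from a compactness argument and may depend on $n$.

## 5. Some slow examples

We now show that the logarithm in (22) is needed for almost every Hessian.

**Theorem 7.** *Let $n=pN$, let the $U_i$ select disjoint blocks of $p$ variables, and let $\delta>0$. For almost every positive definite $H$ the following holds. If $f(x)=\frac12x^THx$ is written in the form* (1) *with quadratic elements, then there are a point $x_0$ and matrices with*

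$$\nabla^2f_i\preceq B_0^i\preceq\nabla^2f_i+\delta I$$

*such that the iteration given by $B_ks_k=-g_k$ and formula* (3) *is well defined, and $x_j\ne x_*$ for all $j\le p\ln(1+N/p)$.*

**Proof.** Let $q=\lfloor p\ln(1+N/p)\rfloor$, which we may assume to be positive. Define $n_q=0$ and $n_{j-1}=n_j+\lfloor n_j/p\rfloor+1$. Then $n_{j-1}+p\le(1+1/p)(n_j+p)$, so that $n_0\le N$. Choose disjoint sets of elements $E_0,\dots,E_{q-1}$ with $|E_j|=n_j-n_{j+1}$. Thus $p|E_{j-1}|>n_j$.

Write $K=H^{-1}$. We construct $g_q,g_{q-1},\dots,g_1$ in that order, with $g_{l+1}$ supported on the blocks in $E_l$, and set $x_j=Kg_j$. Finally we choose $x_0$. For $i\in E_l$, let $w_i=U_ig_{l+1}$. We require that

$$w_i^TU_i(x_{j+1}-x_j)=\begin{cases}0,&j<l,\\-\|w_i\|^2/\delta,&j=l.\end{cases} \tag{29}$$

Take for $g_q$ any fixed nonzero vector with the stated support. Suppose that $j\ge1$, and that $g_q,\dots,g_{j+1}$ have been found as measurable functions of the principal submatrix of $K$ belonging to $E_j\cup\dots\cup E_{q-1}$. The conditions (29) with index $j$ and $w_i\ne0$ are at most $n_j$ linear equations for the $p|E_{j-1}|$ free entries of $g_j$. Their coefficient rows are $w_i^TK_{i,E_{j-1}}$, where $K_{i,E_{j-1}}$ is the submatrix of $K$ with rows in block $i$ and columns in the blocks of $E_{j-1}$.

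These submatrices have not been used so far. By Fubini's theorem, the rows are linearly independent for almost every $K$. We take $g_j$ to be the solution of least norm, and the induction continues. For $j=0$, the equations involve separate blocks of $x_0$ and can always be solved.

Let $B_0^i=\nabla^2f_i+\delta w_iw_i^T/\|w_i\|^2$ when $w_i$ is defined and nonzero, and $B_0^i=\nabla^2f_i$ otherwise. Run Algorithm 1 with the steps $s_j=x_{j+1}-x_j$ and formula (3). By (29), an element $i\in E_l$ has $r_j^i=0$ for $j<l$. At iteration $l$ it has $r_l^i=w_i$, and its matrix is exact from then on. Therefore $\sum_iU_i^Tr_j^i=g_{j+1}$ for $0\le j<q$, and the first equality in (27) shows that $B_js_j=-g_j$.

Each $B_j\succeq H$ is nonsingular, so these are the quasi-Newton steps. If some $g_j$ with $j\le q$ vanished, so would all later ones, contrary to $g_q\ne0$. □

For $d=1$ and $n\ge p^3$, Corollary 5(ii) and Theorem 7 show that the worst-case number of iterations on a quadratic is of exact order $p\log n$, for almost every Hessian.

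The exceptional set $\mathcal N$ cannot be removed, as a familiar argument from complexity theory shows (see [11]). Let $A=0$, and let $f_i$ be a quadratic function of variables $i$ and $i+1$, with $H$ positive definite and irreducible. Take $B_0^i=\beta I\succeq\nabla^2f_i$, and let $g_0$ be the first coordinate vector. Lemma 1 with $\gamma=0$ shows that the iteration is well defined. By induction, $s_k$ involves only the first $k+1$ variables. The last entry of $H^{-1}g_0$ is nonzero, so at least $n$ iterations are needed. Sparse problems therefore call for a different treatment.

## 6. Symmetric Rank One updates with randomly perturbed steps

It is remarked in [2] that inexact steps and partial separability tend to produce directions that look random. We now supply such randomness deliberately, keeping the perturbation at the level of the error that the matrices may already contain. Modifying steps to preserve their independence goes back at least to Powell [13], and matching the forcing term to the accuracy of the model is the principle of [5].

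For $k\ge p$, let $\sigma_k$ be the least, over $i$, of the $p_i$-th singular value of

$$S_k^i=U_i\Big(\frac{s_{k-p}}{\|s_{k-p}\|},\dots,\frac{s_{k-1}}{\|s_{k-1}\|}\Big),$$

and define

$$\beta_k=\frac{\ell_k-\ell_{k-p}}{\sigma_k^2},\qquad \eta_k=\min\big[\tfrac12,\beta_k\big]. \tag{30}$$

We set $\eta_k=\frac12$ if $k<p$ or $\sigma_k=0$. Since $P^i_k\succeq0$, we have $\sigma_k^2\|P_k^i\|\le\operatorname{trace}[(S_k^i)^TP_k^iS_k^i]$. When $\sigma_k>0$, inequality (8) thus gives

$$\|P_k^i\|\le2\gamma p\,\beta_k, \tag{31}$$

which is a computable analogue of [2, Corollary 4].

Let $\tau_p$ be the positive root of $\tau^{p+1}=\tau^p+1$. For $p=2,3,4$, its values are approximately $1.466$, $1.380$ and $1.325$. We write $e_k=x_k-x_*$.

**Theorem 8.** *Assume that* (AS.1) *and* (AS.3) *hold and that $x_0\ne x_*$. Let the shifted rule be used with* (11) *and* (30)*, where the $\xi_k$ are independent and uniformly distributed in the unit ball. Then there is a constant $c_5$, depending only on $p$, $d$, $\gamma$, $\mu$ and the bound $M$ of Lemma 2, with the following property. For each $\delta\in(0,1)$, with probability at least $1-\delta$, the bounds*

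$$\max_i\|B_k^i-\nabla^2f_i(U_ix_*)\|\le c_5\,\omega_k\|e_{k-p}\|, \tag{32}$$

$$\|e_{k+1}\|\le c_5\,\omega_k\|e_k\|\,\|e_{k-p}\| \tag{33}$$

*hold for all $k>p$, where $\omega_k=(N\sqrt n\,k^2/\delta)^{2p+2}$. With probability one, every element matrix converges to the corresponding element Hessian at $x_*$, and*

$$\lim_{k\to\infty}\frac{\log\|e_{k+1}\|}{\log\|e_k\|}=\tau_p. \tag{34}$$

**Proof.** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $p,d,\gamma,\mu$ and $M$. From (11), we have $\|g_k\|/(2M)\le\|s_k\|\le3\|g_k\|/(2\mu)$. Hence

$$\|s_k\|\asymp\|g_k\|\asymp\|e_k\|,\qquad \|e_{k+1}\|\lesssim\|e_k\|. \tag{35}$$

We write

$$e_{k+1}=a_k+h_k\xi_k,\qquad a_k=e_k-\hat B_k^{-1}g_k,\qquad h_k=\eta_k\frac{\|g_k\|}{\|\hat B_k\|}\asymp\eta_k\|e_k\|.$$

Here $a_k$ and $h_k$ are determined by $\xi_0,\dots,\xi_{k-1}$. By induction, almost surely $e_k\ne0$ and $h_k>0$ for all $k$.

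We first show that

$$\|a_k\|\lesssim h_k,\qquad\text{and hence}\qquad\|e_{k+1}\|\lesssim h_k. \tag{36}$$

This is clear from (35) if $\eta_k=\frac12$. Otherwise $\eta_k=\beta_k$. Since $\sigma_k^2\le p$, we then have $\beta_k\gtrsim\|e_{k-p}\|\gtrsim\|e_k\|$. Now

$$\hat B_ka_k=\big(\hat B_k-\nabla^2f(x_k)\big)e_k+\big(\nabla^2f(x_k)e_k-g_k\big),$$

and (31) gives $\|a_k\|\lesssim(\beta_k+\|e_k\|)\|e_k\|\lesssim h_k$, as required.

The component of $\xi_k$ along a unit vector has density at most $\sqrt n$. It follows that, for $\alpha\in\mathbb R$, $w\in\mathbb R^n$ and $0<t<\frac12$,

$$\Pr\big(|\alpha+w^T\xi_k|<t\max[|\alpha|,\|w\|]\big)\le4t\sqrt n.$$

Indeed, the event is empty if $|\alpha|\ge2\|w\|$, and the density bound applies otherwise. Let $\psi$ be an affine function on $\mathbb R^n$ that is determined by $\xi_0,\dots,\xi_{j-2}$, where $j\ge1$. By (36), $|\psi(0)|\lesssim|\psi(a_{j-1})|+h_{j-1}\|\nabla\psi\|$. We deduce that, with conditional probability at least $1-4t\sqrt n$,

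$$|\psi(e_j)|\gtrsim t\,\big(|\psi(0)|+\|\nabla\psi\|\,\|e_j\|\big). \tag{37}$$

Fix $i$ and $k>p$, and put $u_j=U_ie_j$. For $j=k-p_i,\dots,k-1$, apply (37) to $\psi(e)=w^TU_ie$, where $w$ is a unit vector orthogonal to $u_{k-p_i},\dots,u_{j-1}$. This bounds the distance of $u_j$ from the span of those vectors from below, and so

$$|\det(u_{k-p_i},\dots,u_{k-1})|\gtrsim t^{p_i}\prod_{j=k-p_i}^{k-1}\|e_j\|.$$

Next, $s_j^i=u_{j+1}-u_j$. Therefore $\det(s^i_{k-p_i},\dots,s^i_{k-1})$ is an affine function of $e_k$, and its value at $e_k=0$ is the preceding determinant, up to sign. A further application of (37), together with (35), shows that the last $p_i$ columns of $S_k^i$ have a determinant of modulus $\gtrsim t^{p+1}$. These columns have length at most one. It follows that

$$\sigma_k\gtrsim t^{p+1}, \tag{38}$$

except with probability at most $4(p+1)Nt\sqrt n$. The density bound also gives

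$$\|e_{k+1}\|\ge t\,h_k, \tag{39}$$

except with probability at most $2t\sqrt n$.

At iteration $k$ we take $t=t_k=\delta/(5(p+1)N\sqrt n\,k^2)$. The exceptional probabilities then sum to less than $\delta$. Outside the exceptional events, (30), (35) and (38) give $\beta_k\lesssim\omega_k\|e_{k-p}\|$ for all $k>p$. Now (32) follows from (31) and (AS.1), and (33) follows from (36). By (12), the errors decrease at least geometrically, so the right-hand side of (32) tends to zero.

It remains to prove (34) on the same event. By (39), $\|e_{k+1}\|\gtrsim t_k\|e_k\|\|e_{k-p}\|$ for large $k$. Together with (33), this shows that $\alpha_k=-\log\|e_k\|$ satisfies

$$\alpha_{k+1}=\alpha_k+\alpha_{k-p}+O(\log k). \tag{40}$$

The companion matrix of this recurrence is nonnegative and primitive, with Perron root $\tau_p$. Since $\sum_k\tau_p^{-k}\log k<\infty$, the sequence $\alpha_k/\tau_p^k$ converges.

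Its limit is positive. Indeed, $\alpha_k$ grows at least linearly by (12). Hence (40) gives $\alpha_{k+1}\ge\alpha_k+\frac12\alpha_{k-p}$ for large $k$, and $\alpha_k$ grows geometrically. Then $\alpha_{k+1}\ge(1-\vartheta_k)(\alpha_k+\alpha_{k-p})$ for large $k$, with a summable nonnegative sequence $\vartheta_k$, which implies that $\liminf\alpha_k/\tau_p^k>0$. This proves (34). As $\delta$ is arbitrary, the limiting statements hold with probability one. □

## 6. Conclusion

We have shown that the partitioned SR1 update can turn the small size of the elements into a high order of convergence, without the independence assumption of [2]. With exact steps and a generic dense Hessian, the $2n$ iterations of the classical quadratic estimate are replaced by $O(pd\log(dn))$. This holds under the usual assumptions of bounded matrices, bounded inverses and no skipped updates, and the logarithm cannot be removed. With shifts and randomly perturbed steps, on any strongly convex problem, the order is almost surely $\tau_p$ and all the element Hessians are recovered.

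We have not shown that the classical iteration, with exact steps and no shifts, has an order independent of $n$ from almost every starting point. The examples of Section 5 rule out an estimate of the form (24) with $m$ independent of $n$, but they leave this question open.

## References

[1] R.H. Byrd, H.F. Khalfan and R.B. Schnabel, "Analysis of a symmetric rank-one trust region method," *SIAM Journal on Optimization* 6 (1996) 1025–1039.

[2] A.R. Conn, N.I.M. Gould and Ph.L. Toint, "Convergence of quasi-Newton matrices generated by the symmetric rank one update," *Mathematical Programming* 50 (1991) 177–195.

[3] A.R. Conn, N.I.M. Gould and Ph.L. Toint, *LANCELOT: A Fortran Package for Large-Scale Nonlinear Optimization* (Springer, Berlin, 1992).

[4] R.S. Dembo, S.C. Eisenstat and T. Steihaug, "Inexact Newton methods," *SIAM Journal on Numerical Analysis* 19 (1982) 400–408.

[5] S.C. Eisenstat and H.F. Walker, "Choosing the forcing terms in an inexact Newton method," *SIAM Journal on Scientific Computing* 17 (1996) 16–32.

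[6] A. Griewank and Ph.L. Toint, "Partitioned variable metric updates for large structured optimization problems," *Numerische Mathematik* 39 (1982) 119–137.

[7] A. Griewank and Ph.L. Toint, "Local convergence analysis for partitioned quasi-Newton updates," *Numerische Mathematik* 39 (1982) 429–448.

[8] A. Griewank, S. Schlenkrich and A. Walther, "A quasi-Newton method with optimal r-order without independence assumption," Matheon preprint (Berlin, 2006).

[9] H.F. Khalfan, R.H. Byrd and R.B. Schnabel, "A theoretical and experimental study of the symmetric rank-one update," *SIAM Journal on Optimization* 3 (1993) 1–24.

[10] D. Lin, H. Ye and Z. Zhang, "Explicit convergence rates of greedy and random quasi-Newton methods," arXiv:2104.08764 (2021).

[11] Yu. Nesterov, *Introductory Lectures on Convex Optimization* (Kluwer, Boston, 2004).

[12] J.M. Ortega and W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables* (Academic Press, New York, 1970).

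[13] M.J.D. Powell, "A new algorithm for unconstrained optimization," in: J.B. Rosen, O.L. Mangasarian and K. Ritter, eds., *Nonlinear Programming* (Academic Press, New York, 1970).

[14] M.J.D. Powell and Ph.L. Toint, "On the estimation of sparse Hessian matrices," *SIAM Journal on Numerical Analysis* 16 (1979) 1060–1074.

[15] A. Rodomanov and Yu. Nesterov, "Greedy quasi-Newton methods with explicit superlinear convergence," *SIAM Journal on Optimization* 31 (2021) 785–811.

[16] S. Wang, J. Fadili and P. Ochs, "Global non-asymptotic super-linear convergence rates of regularized proximal quasi-Newton methods on non-smooth composite problems," arXiv preprint (2024).

[17] H. Ye, D. Lin, Z. Zhang and X. Chang, "Explicit superlinear convergence rates of the SR1 algorithm," arXiv:2105.07162 (2021).
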